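# A Concavity Criterion for Optimizing Trained Infinite-Width Networks over Balanced Subsets

Claude

*Autonomous unpublished manuscript*

## Abstract

When a trained network is the objective of a discrete decision problem, one wants to know whether its minimum can be approached efficiently. We give a sufficient condition. We consider infinite-width networks in the neural tangent kernel regime, whose inputs are the subsets of size $n/2$ of an $n$-element set. They are trained on $n^a$ uniformly sampled inputs, with $a$ not an integer, labeled by an isotropic Gaussian random target. We show that the trained landscape is uniformly close to an Ising spin glass with an explicit mixture $\xi$. If $1/\xi''$ is concave, then for every fixed $\varepsilon>0$ a polynomial-time algorithm that only evaluates the network obtains a $1-\varepsilon$ fraction of the optimal improvement, with high probability. The condition holds for one-hidden-layer ReLU networks learning an independent copy of themselves. It also holds for ReLU networks of any depth learning a sufficiently strong random quadratic target with $a>2$. The main step is a theorem on Ising spin glasses with a Gaussian or zero external field: strict concavity of $1/\xi''$ excludes an overlap gap at zero temperature, and no smaller power of $1/\xi''$ has this property.

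## 1 Introduction

A network trained to predict costs is often minimized over its inputs to select a decision. Exact methods use mixed-integer formulations (Fischetti & Jo, 2018), and larger instances are handled by heuristics such as local search (Tong et al., 2024). To understand why these heuristics succeed, Anonymous (2026) studies infinite-width networks over cardinality-constrained binary sets. That work proves that the trained landscapes have autocorrelation tending to one, and it proposes filtering out high spectral levels before searching. It does not establish whether any efficient method comes close to the global optimum.

We address this question through spin glasses. Incremental message passing approaches the optimum of an Ising spin glass under a hypothesis known as *no overlap gap* (Montanari, 2019; El Alaoui et al., 2021; Sellke, 2021). For spherical spin glasses, this hypothesis is governed by concavity of $(\xi'')^{-1/2}$, where $\xi$ is the covariance function (Subag, 2021; Sellke, 2021).

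For binary variables, the hypothesis was verified only recently, for the quadratic Sherrington–Kirkpatrick (SK) model. Lopatto (2026a;b) treats positive temperature, and Chen (2026) treats zero temperature without a field. Pure models of higher degree do have a gap (see Zhou, 2026). A neural network has components of every degree, so none of these results applies to it. We know of no earlier criterion for binary variables that covers such mixtures.

### 1.1 Contributions

Our network results concern infinite width, subsets of size $n/2$, isotropic Gaussian targets, and $n^a$ uniform samples with $a$ not an integer.

**A Criterion for No Overlap Gap.** An Ising spin glass with exponentially decaying coefficients and a Gaussian or zero field has no overlap gap at zero temperature if $1/\xi''$ is strictly concave. The exponent is optimal, so the spherical criterion fails for binary variables (Theorem 1). The proof adds a log-convexity inequality to the method of Lopatto (2026a).

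**Near-Optimal Inputs in Polynomial Time.** Training replaces the lowest $\lfloor a\rfloor$ nonconstant levels of the initialization by those of the target. This behavior is known in mean square for kernel methods (Ghorbani et al., 2021), and we prove the uniform version that optimization requires (Lemma 1). When the resulting mixture has concave $1/\xi''$, spectral filtering followed by message passing gives a polynomial-time approximation scheme (Theorem 2).

**Applications.** We verify the condition for shallow ReLU and GELU networks with suitable targets, and at any depth for strong quadratic targets (Corollary 1). In contrast, sufficiently deep bias-free ReLU networks learning a copy of themselves have an overlap gap (Proposition 1).

## 2 Preliminaries

Limits are taken as $n\to\infty$ through even integers, with all other parameters fixed. We write w.h.p. for "with probability tending to one."

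### 2.1 Feasible Set and Spectral Levels

Let $\mathcal X=\{x\in\{0,1\}^n:\sum_i x_i=n/2\}$, with the uniform probability measure. Write $\hat x=2x-\mathbf 1$ and define the overlap $q(x,x')=\hat x^\top\hat x'/n$.

The exchange walk on $\mathcal X$ has eigenspaces $\mathcal E_0,\dots,\mathcal E_{n/2}$ of dimensions $D_r=\binom nr-\binom n{r-1}$. Polynomials of degree at most $r$ span $\mathcal E_0\oplus\dots\oplus\mathcal E_r$. Let $\Pi_r$ be the projection onto $\mathcal E_r$ and $Z_r(x,x')$ its kernel, so that $|Z_r|\le Z_r(x,x)=D_r$.

A *mixture* is a series $\zeta(q)=\sum_p\zeta_pq^p$ with nonnegative summable coefficients. Its kernel on $\mathcal X$ decomposes as (Delsarte, 1973)
$$\zeta(q(x,x'))=\sum_r w_r(\zeta)\,\frac{Z_r(x,x')}{D_r},\qquad w_r(\zeta)\ge0,\qquad \sum_rw_r(\zeta)=\zeta(1).$$
A *Gaussian field with mixture $\zeta$* is a centered Gaussian function with this covariance.

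### 2.2 Neural-Network Model and Training Data

We use the network of Anonymous (2026), with $L-1\ge1$ hidden layers. We allow any bias scale $\beta\ge0$ and any Lipschitz nonpolynomial activation $\sigma$. On $\mathcal X$, the initialization covariance $\Sigma=\Sigma^{(L)}$ and the tangent kernel $\Theta=\Theta^{(L)}$ are functions of $q$. They are given by $\Sigma^{(1)}=\Theta^{(1)}=(1+q)/4+\beta^2$ and
$$\Sigma^{(\ell)}=\mathbb E[\sigma(U)\sigma(V)]+\beta^2,\qquad \Theta^{(\ell)}=\Sigma^{(\ell)}+\mathbb E[\sigma'(U)\sigma'(V)]\,\Theta^{(\ell-1)}.$$
Here $U,V$ are centered Gaussians with variance $\Sigma^{(\ell-1)}(1)$ and covariance $\Sigma^{(\ell-1)}(q)$.

By Hermite expansion, both expectations are series with nonnegative coefficients in the correlation of $U$ and $V$, and the first has infinitely many terms. Since $\Sigma^{(1)}$ has positive constant and linear terms, $\Sigma$ and $\Theta$ are mixtures whose coefficients are all positive. Write $\Sigma(q)=\sum_pc_pq^p$.

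The initialization $f_0$ is a Gaussian field with mixture $\Sigma$. The target $f^*$ is a Gaussian field with mixture $\sum_pc_p^*q^p$. Fix a noninteger $a>0$, and let $d=\lfloor a\rfloor$ and $N=\lfloor n^a\rfloor$. The inputs $x_1,\dots,x_N$ are sampled uniformly without replacement. The labels are $y_i=f^*(x_i)+\epsilon_i$, with centered Gaussian noise of fixed, possibly zero, variance. All these sources of randomness are independent.

The trained network is the usual infinite-width limit (Jacot et al., 2018), which we take as its definition:
$$f_\infty=f_0+\sum_{i=1}^N\alpha_i\,\Theta(q(\cdot,x_i)),\qquad \alpha=\mathbf K^{-1}\big(y_i-f_0(x_i)\big)_{i\le N},\qquad \mathbf K_{ij}=\Theta(q(x_i,x_j)).$$
With $\bar f_\infty$ its average over $\mathcal X$, the quality of a solution is
$$Q(x)=\frac{\bar f_\infty-f_\infty(x)}{\bar f_\infty-\min_{\mathcal X}f_\infty}.$$

### 2.3 The Parisi Functional and Overlap Gaps

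Call a mixture $\xi$ *regular* if $\xi(0)=0$, $\xi''(0)>0$, and its radius of convergence exceeds one. Its linear term acts as a Gaussian external field.

Let $\gamma:[0,1)\to[0,\infty)$ be nondecreasing, right-continuous and integrable. We use the time variable $s=\xi'(q)$ and let $T=\xi'(1)$. Set $m(\xi'(q))=\gamma(q)$, and set $m(s)=0$ for $s<\xi'(0)$. Define
$$\Phi_s+\tfrac12\big(\Phi_{xx}+m\Phi_x^2\big)=0,\quad \Phi(T,x)=|x|,\qquad dX_s=m\,\Phi_x(s,X_s)\,ds+dW_s,\quad X_0=0, \tag{1}$$
where $W$ is a Brownian motion. The Parisi functional is
$$\mathcal P(\gamma)=\Phi(0,0)-\tfrac12\int_0^1q\,\xi''(q)\gamma(q)\,dq.$$
It has a unique minimizer $\gamma_*$. The maximum over $\{\pm1\}^n$ of a Gaussian field with mixture $\xi$ is $(\mathcal P(\gamma_*)+o(1))\sqrt n$ (Auffinger & Chen, 2017; Chen et al., 2018; see Sellke, 2021, Theorem 1).

We say that $\xi$ has *no overlap gap* if the measure $d\gamma_*$ has support $[q_0,1)$ for some $q_0<1$.

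## 3 Trained Landscapes Without an Overlap Gap

We first identify the spin glass produced by training, and then give a condition under which it has no overlap gap.

### 3.1 A Uniform Description of the Trained Network

Define
$$F=\Pi_{\le d}f^*+\Pi_{>d}f_0,\qquad \xi_{\rm tr}(q)=\sum_{p=1}^dc_p^*q^p+\sum_{p>d}c_pq^p.$$
The covariance of $F-\Pi_0F$ converges uniformly to $\xi_{\rm tr}(q)$, by Lemma 3 in Appendix A.1.

**Lemma 1.** *Fix $R$. Let $\mathcal V$ be a deterministic family of $e^{O(n)}$ linear functionals. Suppose each is either evaluation at a point of $\mathcal X$, or has the form $\langle\varphi,\cdot\rangle$ with $\varphi\in\mathcal E_p$, $p\le R$ and $\|\varphi\|^2\le D_p$. Then $n^{-1/2}\max_{\ell\in\mathcal V}|\ell(f_\infty-F)|\to0$ in probability.*

The optimal improvement has order $\sqrt n$, so $f_\infty$ and $F$ have the same near-optimal solutions. The proof is given in Appendix A.2.

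### 3.2 Log-Convexity Along the Parisi Diffusion

Across a gap in the support of $d\gamma_*$, the function $m$ is constant. The following lemma constrains the diffusion there.

**Lemma 2.** *Let $m\ge0$ be nondecreasing and integrable on $[0,T)$, and let $\Phi,X$ solve (1). Then $\Lambda(s)=\mathbb E\,\Phi_{xx}(s,X_s)^2$ is log-convex on every open interval on which $m$ is constant and positive.*

Lopatto (2026a) shows that $\Lambda'$ can change sign only from negative to positive, and convexity of $\Lambda$ is used for the SK model by Lopatto (2026b) and Pei (2026). Our proof uses the shape inequalities of Lopatto (2026a) and a variant of the covariance identity in that paper. The new step is a lower bound on one covariance, obtained in quantile coordinates. The proof is given in Appendix B.2.

### 3.3 The Concavity Criterion

**Theorem 1.**

*(i) A regular mixture $\xi$ for which $1/\xi''$ is strictly concave on $[0,1]$ has no overlap gap.*

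*(ii) For every $r\in(0,1)$, some regular mixture for which $(\xi'')^{-r}$ is strictly concave on $[0,1]$ has an overlap gap.*

Intuitively, optimality forces $\xi''\Lambda$ to be at most one at both ends of a gap and to have average one across it. Under the hypothesis of part (i), this product is strictly log-convex in $s$, which makes that impossible.

With convexity in place of Lemma 2, the same argument requires strict concavity of $(\xi'')^{-2}$. That narrower condition already holds for the one-hidden-layer ReLU kernel, while Lemma 2 gives the optimal exponent. A complete proof is given in Appendix B.3.

## 4 Filtered Message Passing

Our algorithm has four steps.

1. Estimate the first $R$ nonconstant spectral levels of $f_\infty$ from random evaluations.
2. Represent them as tensors, and add Gaussian noise in the tensor directions that they leave undetermined.
3. Run the message-passing iteration of Sellke (2021), after a random change of coordinate signs.
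4. Return the nearest balanced solution.

We count real arithmetic operations, random samples and evaluations of $f_\infty$. As in Sellke (2021), the iteration uses finitely many Lipschitz functions of boundedly many real variables. They do not depend on $n$, and we evaluate them at unit cost.

**Theorem 2.** *In the setting of Section 2.2, suppose that $1/\xi_{\rm tr}''$ is concave on $(0,1)$. For every $\varepsilon>0$, there is a randomized polynomial-time algorithm that accesses $f_\infty$ only through its values on $\mathcal X$ and returns $x\in\mathcal X$ with $Q(x)\ge1-\varepsilon$ w.h.p. The algorithm and the degree of the polynomial depend only on $\xi_{\rm tr}$ and $\varepsilon$.*

Filtering thus leads to a global guarantee. The algorithm needs neither the weights nor the training set. The proof is given in Appendix C.1.

## 5 Applications

For one hidden ReLU layer, the graph of $1/\Sigma''$ is an arc of an ellipse and hence concave. This calculation and its variants give the following.

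**Corollary 1.** *The conclusion of Theorem 2 holds in each of the following cases.*

*(i) There is one hidden layer, the activation is ReLU or is GELU with $\beta^2\le1/2$, and one of the following holds:*

- *$a<2$, and the target mixture is arbitrary;*
- *$c_2^*\ge c_2$ and $c_p^*=c_p$ for $3\le p\le d$. This includes, for every noninteger $a$, a target that is an independently initialized copy of the network.*

*(ii) The depth is arbitrary, and $\sigma$ is ReLU or has bounded derivatives of orders one to three. Moreover $a>2$, the target is quadratic ($c_p^*=0$ for $p\ge3$), and $c_2^*$ exceeds a constant depending only on $\sigma,L,\beta,d$.*

The constant in (ii) does not depend on $\varepsilon$. The surviving initialization therefore carries a fixed fraction of the variance of $F$, and the algorithm must optimize it too.

Without a strong quadratic target, depth changes the geometry of near-optimal solutions.

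**Proposition 1.** *Let $\sigma$ be ReLU, $\beta=0$, and $c_p^*=c_p$ for all $p$. For every $\eta\in(0,1/2)$, there are $\varepsilon>0$ and $L_0$ such that, for each $L\ge L_0$, w.h.p. no two solutions of quality at least $1-\varepsilon$ have overlap in $[\eta,1-\eta]$.*

Such gaps obstruct message passing in related models (Gamarnik & Jagannath, 2021), although we do not prove a hardness result here. The proofs are given in Appendices C.2 and C.3.

## 6 Conclusion

For infinite-width networks trained on isotropic Gaussian targets, a one-dimensional concavity condition guarantees that near-optimal balanced inputs can be found in polynomial time. Several questions remain. Other cardinalities break the sign symmetry used in Lemma 2. Finite widths and structured targets would require a replacement for Lemma 1. It is also open how close ordinary local search comes to the optimum in this regime.

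## A Omitted Proofs for the Trained Network

In this appendix, $c,C>0$ are constants independent of $n$ that may change between inequalities. For a mixture $\zeta$, write $\zeta_{>d}=\sum_{r>d}w_r(\zeta)Z_r/D_r$.

### A.1 Auxiliary lemmas

The logarithmic Sobolev inequality of Lee & Yau (1998) gives hypercontractivity on $\mathcal X$. For fixed $r$, every polynomial $g$ of degree at most $r$ satisfies
$$\|g\|_j\le j^{C}\|g\|_2,\qquad j\ge2. \tag{2}$$

**Lemma 3.** *For every mixture $\zeta$, $\sum_r|w_r(\zeta)-\zeta_r|\to0$. For fixed $r$, $Z_r/D_r-q^r\to0$ uniformly. Moreover, $\|\zeta_{>d}(x,\cdot)\|_j\le Cj^Cn^{-(d+1)/2}$ for $j\ge2$.*

*Proof.* Hoeffding's inequality for sampling without replacement gives $\|q(x,\cdot)\|_j\le C\sqrt{j/n}$. We have $w_r(\zeta)=\langle\zeta(q(x,\cdot)),Z_r(x,\cdot)\rangle$ and $\|Z_r(x,\cdot)\|_2^2=D_r\le n^r$.

The terms of $\zeta$ of degree below $r$ contribute nothing to $w_r$. Those of degree above $r$ sum to at most $\zeta(1)|q|^{r+1}$ in absolute value, so they contribute $O(n^{-1/2})$ by Cauchy–Schwarz. Applying this to $q^r$, whose weights sum to one, gives $w_r(q^r)\to1$, and hence the second claim. It follows that $w_r(\zeta)\to\zeta_r$. Scheffé's lemma gives the first claim.

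For the last claim, let $g=\sum_{p>d}\zeta_pq(x,\cdot)^p$. Then $\zeta_{>d}(x,\cdot)=g-\Pi_{\le d}g$ and $\|g\|_j\le C(j/n)^{(d+1)/2}$. Apply (2) to $\Pi_{\le d}g$. □

From now on we sample the inputs independently. This changes their law by at most $N^2/|\mathcal X|$ in total variation.

**Lemma 4.** *For a fixed mixture $\zeta$, the following hold w.h.p.*

*(i) $\mathbf K\succeq cI$.*

*(ii) $\sum_ig(x_i)^2\ge N\|g\|_2^2/2$ for every $g$ of degree at most $d$.*

*(iii) The matrix $(\zeta_{>d}(x_i,x_j))_{i,j}$ has operator norm at most $C\log n$.*

*Proof.* (i) W.h.p. all overlaps between different samples are at most $n^{-1/3}$ in absolute value. For a fixed integer $p>3a$, the matrix $(q(x_i,x_j)^p)$ is then $I+o(1)$ in operator norm. Its coefficient in $\Theta$ is positive, and all other terms are positive semidefinite.

(ii) Evaluating an orthonormal basis of $\mathcal E_0\oplus\dots\oplus\mathcal E_d$ at any point gives a vector of squared length $\binom nd\le n^d$. Since $N/n^d\ge n^c$, the matrix Chernoff bound applies (Tropp, 2012).

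(iii) Normalize $\zeta(1)=1$ and write $\zeta_{>d}(x,x')=\phi(x)^\top\phi(x')$, with $|\phi(x)|\le1$. The matrix has the same norm as $Y=\sum_i\phi(x_i)\phi(x_i)^\top$. Since $D_r\ge cn^{d+1}$ for $d<r\le n/2$, we have $\|\mathbb EY\|=o(1)$. The trace inequality behind the matrix Chernoff bound gives $\mathbb E\operatorname{tr}e^Y\le\operatorname{tr}e^{(e-1)\mathbb EY}$. Hence
$$\mathbb E\operatorname{tr}(e^Y-I)\le C\operatorname{tr}\mathbb EY\le CN,$$
and Markov's inequality finishes the proof. □

### A.2 Proof of Lemma 1

We condition on inputs satisfying Lemma 4 for $\Sigma$, $\Theta$ and the target mixture. All remaining variables are jointly centered Gaussian. Set $g=f^*-f_0$, so that
$$e:=f_\infty-F=\sum_i\alpha_i\Theta(q(\cdot,x_i))-\Pi_{\le d}g.$$

We first bound the coefficients $\alpha$. By Lemma 3, $w_r(\Theta)\ge c$ for $r\le d$. The vector $(g(x_i)+\epsilon_i)_i$ therefore has covariance at most $C\mathbf K+C(\log n)I$. Lemma 4(i) gives
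$$\operatorname{Cov}(\alpha)\preceq C(\log n)I,\qquad \max_i|\alpha_i|\le C\log n\quad\text{w.h.p.} \tag{3}$$
We will use twice that the maximum of $e^{O(n)}$ centered Gaussians of variance at most $n^{-c}$ is $o(\sqrt n)$ w.h.p.

**Low levels.** Let $\mathbf K_{>d}=(\Theta_{>d}(x_i,x_j))_{i,j}$. By the definition of $\alpha$,
$$\Pi_{\le d}e(x_i)=\Pi_{>d}g(x_i)+\epsilon_i-(\mathbf K_{>d}\alpha)_i.$$
This vector has covariance at most $C(\log n)^3I$. On polynomials of degree at most $d$, each $\ell\in\mathcal V$ has squared norm at most $n^d$. By Lemma 4(ii), it can be written there as a linear combination of the sample evaluations, with squared coefficients summing to at most $2n^d/N$. Thus $\operatorname{Var}\ell(\Pi_{\le d}e)\le n^{-c}$, as required.

**High levels.** We have $\ell(\Pi_{>d}e)=\sum_i\alpha_i\psi(x_i)$, where $\psi(x)=\ell(\Theta_{>d}(\cdot,x))$. Applying $\ell$ in both arguments of $\Theta_{>d}$ gives at most $\Theta(1)$. Therefore
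$$\sum_i\psi(x_i)^2\le\Theta(1)\|\mathbf K_{>d}\|\le C\log n.$$
By Cauchy–Schwarz and (3), any $n^{1-c}$ terms of $\sum_i\alpha_i\psi(x_i)$ contribute $o(\sqrt n)$. This settles the case $d=0$.

Let $d\ge1$. Lemma 3 and (2) give $\|\psi\|_j\le Cj^Cn^{-(d+1)/2}$ for both kinds of functional. Call a sample *large* if $|\psi(x_i)|>n^{-3/4}$. Taking $j=n^{c_0}$ with $c_0$ small shows that this has probability at most $e^{-n^{c_0}}$. The probability of at least $M$ large samples is at most $(Ne^{-n^{c_0}})^M$. So w.h.p. there are at most $n^{1-c_0/2}$ of them for every $\ell\in\mathcal V$, and they contribute $o(\sqrt n)$.

For the other samples, apply the scalar Chernoff bound to summands in $[0,n^{-3/2}]$ and take a union bound. W.h.p., for every $\ell\in\mathcal V$,
$$\sum_{i\text{ not large}}\psi(x_i)^2\le2N\|\psi\|_2^2+Cn\cdot n^{-3/2}\le n^{-c}.$$
These events depend only on the inputs. By (3), the remaining sum has conditional variance at most $n^{-c}$, which completes the proof. □

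## B Omitted Proofs for the Concavity Criterion

The notation introduced in this appendix is local to it.

### B.1 Auxiliary lemmas

We first reduce to smooth data. Approximate $m$ in $L^1$ by nondecreasing step functions $m_j\le\min(m,j)$ that eventually agree with $m$ on the interval under study. Replace $|x|$ by $j^{-1}\log\cosh(jx)$. By Chen (2026, Lemma 3.3), on compact time intervals in $[0,T)$ the functions $\Phi_x$ converge uniformly, and the functions $\Phi_{xx}$ converge boundedly and locally uniformly. By Gronwall's inequality the diffusions converge, so $\Lambda$ converges pointwise.

Log-convexity survives this limit. After rescaling space and time, we may therefore assume that
$$\Phi(T,x)=\log\cosh x,\qquad m\text{ is a nondecreasing step function with values in }[0,1]. \tag{4}$$

Fix $s>0$ with $m=m(s)>0$, and write the density of $X_s$ as $e^{m\Phi-V}$. Define
$$u=\Phi_x,\qquad C=\Phi_{xx},\qquad z=-\frac{C_x}{2C},\qquad \kappa=z-mu,\qquad v=V_x,$$
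$$A=\kappa_x,\qquad B=mC,\qquad M=\tfrac12(z^2+B)-A.$$
The functions $u,z,\kappa,v$ are odd, and
$$z_x=A+B,\qquad B_x=-2zB,\qquad M_x=zA-A_x. \tag{5}$$

**Lemma 5** (Lopatto, 2026a, Propositions 3.1 and 4.1). *Under (4), the functions $z,A,M,M_x$ are bounded uniformly in $s$ and $x$. For $x\ge0$,*
$$A\ge0,\qquad M_x\ge0,\qquad v_x\ge0,\qquad v_{xx}\le0.$$

In particular, $\kappa,z,v$ are nonnegative and nondecreasing on $[0,\infty)$. We need one further property. Inequalities of this kind also appear in Chen (2026, Appendix A), and we include a proof.

**Lemma 6.** *Under (4), $\kappa$ and $z$ are convex functions of $u$ on $x\ge0$.*

*Proof.* Since $d\kappa/du=A/C$, it suffices to show that $E=A_x+2zA$ is nonnegative. By (5), $E=(z_x+z^2)_x$. So $E$ is continuous across jumps of $m$ and vanishes at time $T$, where $z=\tanh x$. It is bounded and vanishes at $x=0$.

Between jumps, let $\mathcal M=-\partial_s-\frac12\partial_{xx}-(mu-2z)\partial_x$. Differentiating (1) gives $\mathcal M\kappa=0$ and $\mathcal Mz=2zB$. For any $g$, we have $\mathcal M(g_x)=(\mathcal Mg)_x-(2A+B)g_x$. Hence
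$$\mathcal MA=-(2A+B)A,\qquad \mathcal MA_x=-(6A+2B)A_x+2zAB,$$
$$\mathcal M(zA)=zA(B-2A)-(A+B)A_x.$$
Combining these,
$$\mathcal ME+(8A+4B)E=12zA(A+B)\ge0,\qquad x\ge0.$$
The coefficients are bounded, so the maximum principle in backward time gives $E\ge0$. □

### B.2 Proof of Lemma 2

Assume (4). Let $\nu$ be the probability density on $(0,\infty)$ proportional to $C^2e^{m\Phi-V}$. Brackets, variances and covariances refer to $\nu$. We use repeatedly that two nondecreasing functions have nonnegative covariance. Set
$$y=\kappa+v,\qquad \varphi=4z^2-2B,\qquad \chi=\tfrac12(y^2-v_x),\qquad J=z^2+zy-A.$$
All four are nondecreasing. For $J$, this follows from $J_x=zA+2zB+(zy)_x+M_x$.

**Step 1: an identity for $(\log\Lambda)''$.** Itô's formula gives
$$\Lambda'=\mathbb E[C_x^2-2mC^3],\qquad \Lambda''=\mathbb E[C_{xx}^2-12mCC_x^2+6m^2C^4].$$
Since $C_{xx}/C=\varphi-2A$, we obtain $\Lambda'/\Lambda=\langle\varphi\rangle$ and
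$$(\log\Lambda)''=\operatorname{Var}\varphi+\langle4A^2-4A\varphi-48z^2B+6B^2\rangle. \tag{6}$$

We have $-\nu_x/\nu=3z+y$. Define $\mathcal Sg=(3z+y)g-g_x$. For odd $g$, integration by parts gives
$$\langle\mathcal Sg\rangle=0,\qquad \operatorname{Cov}(G,\mathcal Sg)=\langle gG_x\rangle.$$
There is no boundary term at infinity, because the functions involved grow polynomially and $\nu$ decays at least exponentially. By (5),
$$\mathcal Sz=\tfrac12\varphi+J,\qquad \mathcal S(y-3z)=2(\chi-M-\varphi),\qquad \varphi_x=8zA+12zB.$$
Take the covariance of the first identity with $M$ and of the second with $\varphi$. Eliminating $\operatorname{Cov}(\varphi,M)$ gives
$$\operatorname{Var}\varphi=\operatorname{Cov}(\varphi,\chi)+2\operatorname{Cov}(M,J)-\big\langle2zM_x+(y-3z)(4zA+6zB)\big\rangle.$$
After substitution in (6), the bracketed terms add up to the average of
$$4A^2+8AB+6B^2-4z^2A-30z^2B-4zyA-6zyB-2zM_x.$$
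By (5), this expression equals $2A^2-2zyA-\mathcal S(2zA+6zB)$. Therefore
$$(\log\Lambda)''=\operatorname{Cov}(\varphi,\chi)+2\operatorname{Cov}(M,J)+2\langle A^2-zyA\rangle.$$

Now $\operatorname{Cov}(M,J)\ge0$, $\operatorname{Cov}(-B,\chi)\ge0$, and $A^2-zyA\ge-z^2y^2/4$. It follows that
$$2(\log\Lambda)''\ge8\operatorname{Cov}(z^2,\chi)-\langle z^2y^2\rangle=\operatorname{Cov}(z^2,\,3y^2-4v_x)-\langle z^2\rangle\langle y^2\rangle. \tag{7}$$

**Step 2: quantile coordinates.** Let $p(x)=\int_0^x\nu$, and view all functions as functions of $p\in(0,1)$. The logarithmic $x$-derivative of $du/dp=C/\nu$ is $z+y\ge0$. So $u$ is convex in $p$. By Lemma 6, so are $z$ and $\kappa$. They vanish at zero, so $z/p$ and $\kappa/p$ are nondecreasing.

The density $z^2/\langle z^2\rangle$ thus has a nondecreasing ratio to the density $3p^2$. For every nondecreasing $G$, this gives
$$\operatorname{Cov}(z^2,G)\ge\langle z^2\rangle\int_0^1(3p^2-1)G\,dp.$$
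Apply this in (7) with $G=3y^2-4v_x$. It remains to prove
$$\int_0^1\big[(9p^2-4)y^2+4(1-3p^2)v_x\big]\,dp\ge0. \tag{8}$$

We can replace $y$ by $v$. Indeed, $y^2-v^2=\kappa(\kappa+2v)=p\rho(p)$ with $\rho$ nonnegative and nondecreasing. Since $9p^2-4$ changes sign at $2/3$,
$$\int_0^1(9p^2-4)\,p\rho\,dp\ge\rho(2/3)\int_0^1(9p^2-4)\,p\,dp=\tfrac14\rho(2/3)\ge0.$$

**Step 3: the term in $v$.** Let $h$ be the value of $v$ at $p=2/3$. Then $(9p^2-4)v^2\ge h(9p^2-4)v$. Define
$$g(p)=\int_p^1(9t^2-4)\,dt=(1-p)(3p^2+3p-1).$$
This function changes sign once, from negative to positive, at a point $p_*<2/3$. Let $\nu_*$ be the value of $\nu$ there. Since $v(0)=0$, $v_x\ge0$ and $\nu$ is decreasing,
$$\int_0^1(9p^2-4)v\,dp=\int_0^1\frac{g\,v_x}{\nu}\,dp\ge\frac1{\nu_*}\int_0^1g\,v_x\,dp.$$
Moreover, $\nu_*=\int_{p_*}^1(3z+y)\,dp\ge h/3$. With $\vartheta=h/\nu_*\in[0,3]$, the left side of (8) is therefore at least
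$$\int_0^1\big[\vartheta g+4(1-3p^2)\big]v_x\,dp.$$

The function $v_x$ is nonnegative and nonincreasing. So it suffices that the integral of the bracket over $[0,p]$, namely
$$\vartheta\big(2p^2-\tfrac34p^4-p\big)+4(p-p^3),$$
be nonnegative for every $p\in[0,1]$. This expression is affine in $\vartheta$ and nonnegative at $\vartheta=0$. At $\vartheta=3$ it equals $p+6p^2-4p^3-\frac94p^4\ge\frac34p^2$. This proves (8) and the lemma. □

### B.3 Proof of Theorem 1

Take $\gamma=\gamma_*$ and define
$$\Gamma(q)=\mathbb E\,\Phi_x\big(\xi'(q),X_{\xi'(q)}\big)^2,\qquad G(q)=\int_q^1\xi''(t)(\Gamma(t)-t)\,dt.$$
Along the diffusion, $d\Phi_x=\Phi_{xx}\,dW$, with $\Phi_{xx}$ bounded away from time $T$ (Sellke, 2021, Section 2.3). So $\Gamma$ is continuous, and $\Gamma'(q)=\xi''(q)\Lambda(\xi'(q))$ on intervals where $\gamma$ is constant.

The derivative of $\mathcal P$ at $\gamma$ toward an admissible $\tilde\gamma$ is $\frac12\int_0^1\xi''(\tilde\gamma-\gamma)(\Gamma(q)-q)\,dq$. This is the formula of Chen et al. (2018), averaged over the external field. Taking $\tilde\gamma=\gamma+\mathbf 1_{[q,1)}$ gives $G\ge0$. Taking $\tilde\gamma=0$ gives $\int G\,d\gamma\le0$. Hence $G=0$ on the support of $d\gamma$.

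At a positive support point, $G'=0$ then gives $\Gamma(q)=q$. If zero is a support point, $G'(0)\ge0$ gives $\Gamma(0)=0$.

**Part (i).** We first show that the support accumulates at one, a fact due to Auffinger et al. (2020) for deterministic fields. Otherwise $m$ is bounded, and constant near $T$. By the Cole–Hopf formula, $\Phi_x(s,x)$ is then the mean of $\operatorname{sign}(Y)$ under the law $Y\sim\mathcal N(x,T-s)$ tilted by $e^{m|Y|}$. So $|\Phi_x|\le1-c$ when $|x|\le\sqrt{T-s}$. The drift is bounded, so the density of $X_s$ is bounded below near zero, uniformly for $s$ near $T$. Thus $1-\Gamma(q)\ge c\sqrt{1-q}$ near one. This makes $G$ negative there, a contradiction.

Now suppose that $(q_1,q_2)$ is a gap between two support points. On it, $\gamma$ is constant and positive. We have
$$\frac{d}{ds}\log\xi''=\frac{\xi'''}{(\xi'')^2}=-\Big(\frac1{\xi''}\Big)'(q),$$
which is strictly increasing. By Lemma 2, $\log\Gamma'$ is a strictly convex function of $s$ on the gap.

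If $\Gamma'>1$ on a right neighborhood of $q_1$, then $\Gamma(q)>q$ there, and so $G<0$. If $\Gamma'>1$ on a left neighborhood of $q_2$, then $\Gamma(q)<q$ there, and again $G<0$. Thus $\Gamma'\le1$ at points arbitrarily close to both ends. Strict convexity gives $\Gamma'<1$ throughout the gap. This contradicts $\Gamma(q_2)-\Gamma(q_1)=q_2-q_1$.

**Part (ii).** Choose $1<j<1/r$, and let
$$\xi''(q)=(1+\delta-q)^{-j},\qquad \xi(0)=\xi'(0)=0.$$
This mixture is regular, and $(\xi'')^{-r}$ is strictly concave. Suppose it has no overlap gap. There is no field, so $q_0=0$ (Sellke, 2021, Proposition 1.2), and $\Gamma(q)=q$ on $[0,1)$. By Lemma 2.9 of the same paper, at time $\xi'(q)$ we have
$$\mathbb E\Phi_{xx}^2=\frac1{\xi''(q)},\qquad \mathbb E\Phi_{xx}=\int_q^1\gamma.$$
Since $X_0$ is deterministic, Cauchy–Schwarz gives
$$\tfrac12\gamma(\tfrac12)\ge\int_0^{1/2}\gamma\ge\xi''(0)^{-1/2}-\xi''(\tfrac12)^{-1/2}\ge\tfrac14$$
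for small $\delta$. So $m\ge1/2$ from time $\xi'(1/2)$ onward.

For the approximations in Appendix B.1, the function $C-m(1-u^2)$ has derivative $-2C\kappa\le0$ on $x\ge0$ and vanishes at infinity. Passing to the limit gives $\Phi_{xx}\ge\frac12(1-\Phi_x^2)$ after time $\xi'(1/2)$. By Itô's formula, $e^{s/8}\sqrt{1-\Phi_x(s,X_s)^2}$ is then a supermartingale. Hence, for $q\ge1/2$,
$$1-q=\mathbb E[1-\Phi_x^2]\le\exp\Big(-\frac{\xi'(q)-\xi'(1/2)}8\Big).$$
At $q=1-\delta$ this gives $\delta\le\exp(-c\delta^{1-j})$, which is false for small $\delta$. □

## C Omitted Proofs for the Algorithm and Applications

For a positive function $g$, let $\Delta(g)=g''-2(g')^2/g$. Then $1/g$ is concave exactly when $\Delta(g)\ge0$. Cauchy–Schwarz gives
$$\Delta(g_1+g_2)\ge\Delta(g_1)+\Delta(g_2). \tag{9}$$

### C.1 Proof of Theorem 2

For a polynomial mixture $b(q)=\sum_{p=1}^Rb_pq^p$ and independent standard Gaussian tensors $G_p\in(\mathbb R^n)^{\otimes p}$, let
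$$H(v)=\sum_{p=1}^R\sqrt{b_p}\,n^{-p/2}\langle G_p,v^{\otimes p}\rangle.$$
Write $H_{\ge2}$ for its nonlinear part. We use the following result.

**Lemma 7** (Sellke, 2021, Lemma 1.5, Corollary 1.6, and Sections 2.1 and 3.3). *Suppose $b_1,b_2>0$ and $b$ has no overlap gap. For every $\varepsilon'>0$, there are Lipschitz functions $g_t$, applied coordinatewise, and constants $e_{t,j}$ with the following property. The iteration*
$$z^0=\sqrt{b_1}\,G_1,\qquad \mu^t=g_t(z^0,\dots,z^t),$$
$$z^{t+1}=\sqrt n\,\nabla H_{\ge2}(\mu^t)-\sum_{j=1}^te_{t,j}\,b''\big(\langle\mu^t,\mu^{j-1}\rangle/n\big)\,\mu^{j-1}$$
*reaches, after a number of steps independent of $n$, a vector $\mu$ that w.h.p. satisfies*
$$|\mu-\operatorname{sign}\mu|\le\varepsilon'\sqrt n,\qquad H(\mu)\ge\max_{\{\pm1\}^n}H-\varepsilon'\sqrt n.$$

Since $-f_\infty$ has the same law as $f_\infty$, we may maximize instead of minimize. Write $\xi=\xi_{\rm tr}$, with coefficients $\xi_p$.

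**The optimal improvement.** The set $\mathcal X$ contains $e^{cn}$ points with pairwise overlaps in $[-1/2,1/2]$. Sudakov's inequality, Gaussian concentration and Lemmas 1 and 3 give $\max f_\infty-\bar f_\infty\ge c(\xi)\sqrt n$ w.h.p. It thus suffices to make the additive error an arbitrarily small multiple of $\sqrt n$.

**A polynomial mixture.** Fix a small $\eta>0$ and let
$$b(q)=\sum_{p=1}^R\xi_p\vartheta^pq^p+\delta\Big(q+2q^2+\frac{q^4}{12}\Big),$$
with $\vartheta<1$ close to one and $\delta>0$ small. On $[0,1]$ we have $\Delta(4+q^2)\ge2/5$. By (9), $\Delta(b'')\ge2\delta/5$ when $R=\infty$. The series converges with all its derivatives on $[0,1]$, so $\Delta(b'')>0$ for large finite $R$. By Theorem 1, $b$ has no overlap gap. We choose the parameters so that also $\sum_{p\ge1}(\sqrt{b_p}-\sqrt{\xi_p})^2<\eta$.

**From spectral levels to tensors.** Define $M_p:(\mathbb R^n)^{\otimes p}\to L^2(\mathcal X)$ by $M_pS(x)=n^{-p/2}\langle S,\hat x^{\otimes p}\rangle$. The operator $M_pM_p^*$ has kernel $q^p$. With $\omega_p=w_p(q^p)\to1$, the map
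$$U_p=\sqrt{D_p/\omega_p}\;M_p^*\Pi_p$$
therefore satisfies $U_p^*U_p=\Pi_p$.

The components $\Pi_pF$ are independent. Each is $\sqrt{w_p/D_p}$ times a standard Gaussian vector in $\mathcal E_p$, where $w_p\to\xi_p$. Draw independent standard Gaussian tensors $G_p'$. For $p\le R$ with $\xi_p>0$, set
$$G_p=\sqrt{D_p/w_p}\;U_pF+(I-U_pU_p^*)G_p',$$
$$\widehat G_p=\sqrt{D_p/\xi_p}\;U_pf_\infty+(I-U_pU_p^*)G_p'.$$
If $\xi_p=0$, set $G_p=\widehat G_p=G_p'$. The $G_p$ are independent standard Gaussian tensors, and we use them to define $H$.

When $\xi_p>0$, we have $\Pi_pM_pG_p=\sqrt{\omega_p/w_p}\,\Pi_pF$, while $(I-\Pi_p)M_pG_p$ has pointwise variance $1-\omega_p\to0$. So $H(\hat x)-F(x)+\Pi_0F$ is a centered Gaussian of variance below $\eta$ for large $n$. A union bound and Lemma 1 give, w.h.p.,
$$\max_{x\in\mathcal X}\big|H(\hat x)-f_\infty(x)+\bar f_\infty\big|\le2\sqrt{\eta n}. \tag{10}$$

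**Computing the tensors.** Let $\|S\|_*=\sup_{|v|=1}|\langle S,v^{\otimes p}\rangle|$. This is at most twice the maximum over a suitable net of $e^{O(n)}$ unit vectors. Hence $\|G_p\|_*$ and $\|U_pU_p^*G_p\|_*$ are $O(\sqrt n)$ w.h.p. Apply Lemma 1 to the functions $\varphi=\sqrt{D_p}\,U_p^*v^{\otimes p}$, with $v$ in the net. Since $w_p\to\xi_p$, we obtain
$$\|\widehat G_p-G_p\|_*=o(\sqrt n)\quad\text{in probability.} \tag{11}$$

The kernel $Z_p$ is an explicit Hahn polynomial in the overlap (Delsarte, 1973), and $\omega_p$ is an explicit sum over the possible overlaps. Up to known factors, an entry of $U_pf_\infty$ is
$$\mathbb E_{x,x'}\big[\hat x_{i_1}\cdots\hat x_{i_p}\,Z_p(x,x')\,f_\infty(x')\big].$$
The entries of $U_pU_p^*$ have the same form, with a monomial in place of $f_\infty$. We have $|Z_p|\le n^p$, and $\max|f_\infty|\le n$ w.h.p. by Lemma 1. Polynomially many uniform samples therefore estimate all entries to any fixed inverse-polynomial accuracy. So (11) also holds for the computed tensors.

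**Running the iteration.** Draw a diagonal matrix $O$ of independent uniform signs. Run the iteration of Lemma 7 on $v\mapsto H(Ov)$, multiply its output by $O$, and call the result $\mu$. Then $\mu$ satisfies the conclusions of Lemma 7 for $H$. The sign-changed tensors are independent of $O$, so $\sum_i\mu_i=o(n)$ in probability.

The algorithm performs the same computation with $\widehat G_p$ and obtains $\hat\mu$. Consider a ball of radius $K\sqrt n$, with $K$ fixed. By polarization, $\sqrt n\nabla H_{\ge2}$ is $O(1)$-Lipschitz on this ball. By (11), replacing $G_p$ by $\widehat G_p$ changes it by $o(\sqrt n)$ there, and changes $z^0$ by $o(\sqrt n)$. The other operations are also $O(1)$-Lipschitz on such balls. Induction over the bounded number of steps shows that all iterates have length $O(\sqrt n)$ and that $|\hat\mu-\mu|=o(\sqrt n)$.

**Rounding.** Return the indicator $x$ of the $n/2$ largest coordinates of $\hat\mu$. Then $\hat x$ is a balanced sign vector nearest to $\hat\mu$. The vector $\operatorname{sign}\mu$ can be balanced by changing at most $(\varepsilon'/2+o(1))n$ signs. Thus $|\hat x-\mu|\le3\sqrt{\varepsilon'n}$ for small $\varepsilon'$.

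W.h.p., $H$ is $C_b$-Lipschitz on the ball of radius $2\sqrt n$, where $C_b$ depends only on $b$. Together with (10), this gives
$$f_\infty(x)\ge\max_{\mathcal X}f_\infty-\big(4\sqrt\eta+\varepsilon'+3C_b\sqrt{\varepsilon'}\big)\sqrt n.$$
Choosing first $\eta$ and then $\varepsilon'$ small proves the theorem. □

### C.2 Proof of Corollary 1

We use that differentiating $\mathbb E[\sigma(U)\sigma(V)]$ $j$ times in the covariance gives $\mathbb E[\sigma^{(j)}(U)\sigma^{(j)}(V)]$, with derivatives understood as distributions for ReLU.

**Part (i).** Here $\xi_{\rm tr}''$ is $\Sigma''$ plus a nonnegative constant. By (9), it suffices to treat $\Sigma''$. The preactivations have variance $v=1/2+\beta^2$ and covariance $t=(1+q)/4+\beta^2\in(0,v)$.

For ReLU,
$$\frac1{\Sigma''(q)}=32\pi\sqrt{v^2-t^2},$$
which is concave.

For GELU, $\sigma''=\phi-\phi''$, where $\phi$ is the standard normal density. So $16\Sigma''$ is the value at the origin of $(1-\partial_1^2)(1-\partial_2^2)$ applied to the bivariate normal density with variance $1+v$ and covariance $t$. With $D=(1+v)^2-t^2$, this gives
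$$32\pi\,\Sigma''(q)=D^{-1/2}+2vD^{-3/2}+3(1+v)^2D^{-5/2}.$$
The function $D^{j/2}$ is concave in $t$ when $(j-1)t^2\le(1+v)^2$. This holds for $j\le5$, because $t\le v\le1$. Now apply (9).

**Part (ii).** Write $\xi_{\rm tr}''=2c_2^*+g$, where $g=(\sum_{p>d}c_pq^p)''$. The concavity condition reads
$$c_2^*\ge\frac{(g')^2}{g''}-\frac g2\quad\text{on }(0,1).$$
We show that the right side is bounded above. It is bounded near zero because all $c_p$ are positive. If $\sigma$ has three bounded derivatives, the chain rule shows that $g'$ is bounded, and $g''$ is bounded below near one. This settles the smooth case.

For ReLU, let
$$\varrho(t)=\frac{\sqrt{1-t^2}+(\pi-\arccos t)\,t}{\pi}.$$
If one layer has correlation $t$, then one minus the next correlation is a positive multiple of $1-\varrho(t)$. The function $1-\varrho(1-h^2)=h^2-\frac{2\sqrt2}{3\pi}h^3+\cdots$ is analytic in $h\ge0$ near zero. By induction over the layers,
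$$\Sigma(1)-\Sigma(1-h^2)=a_2h^2-a_3h^3+\cdots,\qquad a_2,a_3>0,$$
is also analytic. Hence $g$ is asymptotic to a multiple of $(1-q)^{-1/2}$, and this relation may be differentiated. It follows that $gg''/(g')^2\to3$ as $q\to1$. The right side above is therefore negative near one. □

### C.3 Proof of Proposition 1

Rescale the network so that $\xi=\xi_{\rm tr}$ satisfies $\xi(1)=1$. With $\varrho_j$ the $j$-fold iterate of $\varrho$,
$$\xi(q)=1-\frac{1-\varrho_{L-1}((1+q)/2)}{1-\varrho_{L-1}(1/2)},$$
which is increasing on $[-1,1]$. The iterates $\varrho_j(1/2)$ increase to one. So for $0\le q<1$, we have $(1+q)/2\le\varrho_j(1/2)$ for some fixed $j$. Since $\varrho'(1)=1$, it follows that $\xi(q)\to0$ as $L\to\infty$. By Lemma 1, we may work with $F-\Pi_0F$.

We first bound the optimal improvement from below. For $q_1<1$ close to one, greedy packing gives at least $2^{(1-\varepsilon)n}$ points of $\mathcal X$ with pairwise overlaps at most $q_1$. For large $L$, their correlations are at most $\varepsilon/2$. Slepian's inequality shows that the optimal improvement is at least $(1-\varepsilon)\sqrt{2n\log2}$ w.h.p.

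By Hoeffding's inequality, at most $\exp(n(2\log2-\eta^2/2))$ pairs have overlap in $[\eta,1-\eta]$. For large $L$, the sum of the two values in such a pair has variance at most $2+\varepsilon$. By a union bound, w.h.p. every such sum has absolute value at most
$$2\sqrt{(1+\varepsilon)(2\log2-\eta^2/2)\,n}.$$
When $\varepsilon$ is small in terms of $\eta$, this falls short of $2(1-\varepsilon)^2\sqrt{2n\log2}$ by a positive multiple of $\sqrt n$. So the two solutions cannot both have quality at least $1-\varepsilon$. □
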